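\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\LCB}{\mathsf{LCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsf{LCB-Replay}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\md}{\mathsf{mid}}
\allowdisplaybreaks

\title{Offline Reinforcement Learning with a Changing Behavior Policy:\\ The Trade-off Between Memory and Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pessimistic Q-learning solves offline reinforcement learning with a near-optimal number of samples, while reading the dataset once and storing only value tables. This guarantee assumes that every episode comes from the same behavior policy. We determine the memory that is needed when the behavior policy changes during data collection. For finite-horizon non-stationary Markov decision processes with $S$ states, $A$ actions and horizon $H$, finding an $\eps$-optimal policy in $p$ passes takes
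\[
SAH\cdot H\,(H/\eps)^{2/p}
\]
bits, up to $H^{o(1)}$ and logarithmic factors, for every fixed $p$ and large state spaces. The upper bound is attained by a pessimistic algorithm with a replay buffer, whose sample complexity under single-policy concentrability is minimax optimal up to logarithms. The lower bound applies to all algorithms and to datasets of every size, and it needs only $p$ changes of the behavior policy. In particular, a model-free learner making any fixed number of passes can be forced to suffer suboptimality $H^{1-o(1)}$, on data from which a model-based learner is consistent.
\end{abstract}

\tableofcontents

\section{Introduction}

Offline reinforcement learning (RL) aims to extract a good policy from a log of past interactions. A model-based method first estimates the transition kernel, which takes up to $S^2AH$ numbers. A model-free method updates value estimates as the log streams by and keeps about $SAH$ numbers. In the tabular theory, this saving in memory is the definition of being model-free \cite{jin18}.

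Shi, Li, Wei, Chen and Chi \cite{shi22} showed that the saving can be free of statistical cost. Their pessimistic Q-learning algorithm makes a single pass, needs coverage of only one optimal policy, and attains the minimax sample complexity at small accuracy levels. Their dataset is generated by one fixed behavior policy. A real log, however, often records a succession of deployed policies. This makes little difference to a model-based method, since transition counts do not depend on the order of the episodes. It can matter to a model-free method, which may see a transition long before it sees the data that determine the value of the next state.

One might hope that a better update rule, a modest replay buffer, or a few more passes would repair this. We therefore ask:
\begin{center}
\emph{How much memory does offline RL require when the behavior policy changes,\\ and how much of it can be saved by rereading the data?}
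\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c|c}
\toprule
Algorithm & Behavior policy & Passes & Sample size $T$ & Memory\\
\midrule
\textsf{LCB-Q-Advantage} \cite{shi22} & fixed & $1$ & $\frac{H^4SC^\star}{\eps^2}+\frac{H^5SC^\star}{\eps}$ & $SAH$\\[3pt]
\textsf{VI-LCB} \cite{li24} & fixed & model-based & $\frac{H^4SC^\star}{\eps^2}$ & $S^2AH$\\[3pt]
\midrule
\alg{} (Theorem~\ref{thm:upper}) & any sequence & $p$ & $\frac{H^4SC^\star}{\eps^2}$ & $SAH^2(H/\eps)^{2/p}$\\[3pt]
Lower bound (Theorem~\ref{thm:lower}) & $p$ changes & $p$ & any & $SAH^{2-o(1)}(H/\eps)^{2/p}$\\
\bottomrule
\end{tabular}
\caption{Resources for finding an $\eps$-optimal policy, without logarithmic factors. The lower bound is for fixed $p$ and the parameter range \eqref{eq:range}.}
\label{tab}
\end{table}

\subsection{Main contributions}

We answer this question in the finite-horizon non-stationary model of \cite{shi22}. Let $C^\star$ be the single-policy concentrability coefficient of the pooled data. Table~\ref{tab} summarizes the results.
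\begin{itemize}
\item We prove that every $p$-pass learner needs about $H(H/\eps)^{2/p}$ bits \emph{per entry of the Q-table}, however many episodes it receives. For one pass, the total is about $SAH^4/\eps^2$, the size of an entire generative-model dataset for accuracy $\eps$. With $H^{0.99}$ bits per entry, no fixed number of passes improves polynomially on the trivial error $H$. To our knowledge, this is the first separation between model-free and model-based tabular offline RL that holds for all algorithms.
\item We give an algorithm, \alg{}, that matches this memory bound. For every $p$, every $\eps\in(0,H]$ and every sequence of behavior policies, it uses $\widetilde O(H^4SC^\star/\eps^2)$ samples. Thus a changing behavior policy raises the memory requirement but not the sample complexity.
\end{itemize}
The main difficulty is the factor $H$ in the lower bound. It requires many small errors to add up along a trajectory, in every pass. If a hard instance is simply repeated at every step, a learner can store a few of the steps exactly and extrapolate. We prevent this by hiding the relevant trajectory in a recursive random maze. We then show that a learner with small memory can be simulated by a procedure that inspects only a small part of each maze.

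\subsection{Related works}

\paragraph{Offline RL under single-policy coverage.}
The coverage condition comes from \cite{rash21,xie21}. The minimax sample complexity is $\widetilde\Theta(H^4SC^\star/\eps^2)$ \cite{xie21,li24}. Model-free guarantees were given in \cite{shi22} for independent episodes and in \cite{yan22} for a Markovian trajectory, in both cases with a fixed behavior policy. With a generative model, Chen, Lu and Zhang \cite{chen26} recently obtained the optimal sample complexity for discounted problems at every accuracy with $\widetilde O(SA)$ memory. Our lower bound shows that such results depend on the order in which data arrive.

\paragraph{Variance reduction.}
Our algorithm combines known ingredients: the reference-advantage decomposition \cite{sidford18,zhang20,shi22}, monotone pessimistic updates \cite{sidford18}, and the subsampling device of \cite{li24}. The closest upper bounds are those of Jin, Karmarkar, Sidford and Wang \cite{jin24,jin25}, who trade products with the full transition matrix against sampled transitions in discounted problems. With logarithmically many products, they use a number of samples per state-action pair that is quadratic in the effective horizon. With logarithmically many passes, our buffer is linear in $H$.

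\paragraph{Lower bounds.}
Earlier separations between model-based and model-free RL restrict how the learner accesses states \cite{sun19} or concern particular algorithms \cite{tu19}. The communication bound of \cite{salgia24} concerns a class of federated Q-learning algorithms. Presenting the stages of a computation in the wrong order is the idea behind pointer chasing \cite{nw93,mao24}, which has been applied to continual learning \cite{cpp22} and to streaming random walks \cite{chen21}. Our proof is a simulation argument in the spirit of query-to-communication lifting \cite{gpw17}, and it uses the pinning technique of \cite{mont08,rt12}. The maze is inspired by planted-path detection \cite{arias08}. Hadamard encodings of hidden bits also appear in lower bounds for cut sketches \cite{cheng24}.

\subsection{Notation and paper organization}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbol $\log$ denotes the base-two logarithm, and entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in bits. The notation $O_p(\cdot)$ hides constants that depend only on $p$. Section~\ref{sec:setup} formulates the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:analysis} proves them, using lemmas that are established in the appendices.

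\section{Background and problem formulation}\label{sec:setup}

\subsection{Tabular finite-horizon MDPs}
A Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$, transition vectors $P_{h,s,a}$, known rewards $r_h(s,a)\in[0,1]$, and an initial distribution $\rho$. For a Markov policy $\pi$, let $V_h^\pi$ be its value function and $d_h^\pi(s,a)$ its occupancy distribution at step $h$. We fix a deterministic optimal policy $\pi^\star$, with value function $V^\star$. A policy $\pi$ is \emph{$\eps$-optimal} if $V_1^\star(\rho)-V_1^\pi(\rho)\le\eps$.

\subsection{Offline RL with a changing behavior policy}
The dataset consists of $K$ independent episodes, or $T=KH$ samples. Episode $i$ is generated by a Markov policy $\mu^i$, where the sequence $\mu^1,\dots,\mu^K$ is arbitrary but fixed in advance.

\begin{assumption}[pooled single-policy concentrability]\label{ass}
Let $d_h^{\mathsf b}=\frac1K\sum_{i=1}^Kd_h^{\mu^i}$. Then $d_h^{\pi^\star}(s,a)\le C^\star d_h^{\mathsf b}(s,a)$ for all $(h,s,a)$.
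\end{assumption}
When all the $\mu^i$ coincide, this is the assumption of \cite{shi22}.

A \emph{$p$-pass learner with $M$ bits} reads the episodes in order, $p$ times. Between episodes it retains a state of $M$ bits, and it computes its output policy from the final state. Its updates may be arbitrary functions of the state, the current episode, its position in the stream, and a read-only random string.

\section{Memory and passes: algorithm and theory}\label{sec:results}

\subsection{\alg{}: pessimism with a replay buffer}
In each pass, \alg{} evaluates its current value estimate, the reference, on the full data. It then improves the reference by planning on a small buffer. Given $p\ge1$, $\eps\in(0,H]$ and $\delta\in(0,1)$, set
\begin{gather*}
\iota=\ln\frac{12pSAH}{\delta},\qquad \gamma=\Big(\frac{\eps}{2H}\Big)^{1/p},\qquad u_j=H\gamma^j,\qquad L=\Big\lceil\frac{10^4H\iota}{\gamma^2}\Big\rceil,\\
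\lambda_j=\frac{\gamma}{128u_{j-1}},\qquad \eta=\frac{\eps}{256H^2},\qquad \zeta=\frac{\eps}{8H}.
\end{gather*}
Note that $u_p=\eps/2$ and $\eta\le\lambda_j$.

\paragraph{Counts and buffer.}
Independent fair coins, the same in every pass, label each episode \emph{main} or \emph{auxiliary}. In the first pass, the algorithm counts the auxiliary visits $N_h^{\mathsf{aux}}(s,a)$ and stores the next states of the first $L$ main visits to each $(h,s,a)$. It then sets
\[
n_h(s,a)=\big\lfloor N_h^{\mathsf{aux}}(s,a)/4-2\iota\big\rfloor_+ .
\]
For a triple $(h,s,a)$ and a function $f$ on states, let $\widehat P_nf$ and $\widehat\Var_n(f)=\widehat P_nf^2-(\widehat P_nf)^2$ be the empirical mean and variance of $f$ over the first $n$ main next states. Define
\[
\LCB_\lambda(f;n)=\widehat P_nf-\lambda\widehat\Var_n(f)-\frac{9\iota}{\lambda n}.
\]
If some triple has fewer than $n_h(s,a)$ main visits, the algorithm returns an arbitrary policy.

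\paragraph{Updates.}
Start with $V^0=0$ and any policy $\widehat\pi$. During pass $j$, accumulate the two sums needed for $\LCB_\eta(V^{j-1}_{h+1};n_h(s,a))$. For $j=1$ both sums are zero. After the pass, put $V^j_{H+1}=0$. For $h=H,\dots,1$, writing $n=n_h(s,a)$, compute
\begin{align}
Q_h^j(s,a)&=r_h(s,a)+\LCB_\eta\big(V_{h+1}^{j-1};n\big)+\LCB_{\lambda_j}\big(V_{h+1}^j-V_{h+1}^{j-1};\min\{n,L\}\big),\label{eq:Q}\\
V_h^j(s)&=\max\Big\{V_h^{j-1}(s),\ \Big\lfloor\min\big\{\max_aQ_h^j(s,a),\,V_h^{j-1}(s)+u_{j-1},\,H\big\}\Big\rfloor_\zeta\Big\}.\label{eq:V}
\end{align}
Here $Q_h^j(s,a)=-\infty$ if $n=0$, and $\lfloor\cdot\rfloor_\zeta$ rounds down to a multiple of $\zeta$. Whenever $V_h^j(s)>V_h^{j-1}(s)$, set $\widehat\pi_h(s)$ to a maximizer of $Q_h^j(s,\cdot)$. After pass $p$, return $\widehat\pi$.

\subsection{Theoretical guarantees for \alg{}}

\begin{theorem}\label{thm:upper}
Let $p\ge1$, $\eps\in(0,H]$ and $\delta\in(0,1)$. There is a universal constant $c$ such that, under Assumption~\ref{ass}, \alg{} returns an $\eps$-optimal policy with probability at least $1-\delta$ whenever
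\[
T\ge \frac{c\,H^4SC^\star\iota^2}{\eps^2}.
\]
It makes $p$ passes and uses $O\big(SAH^2(H/\eps)^{2/p}\,\iota\log(2SAT/\eps)\big)$ bits.
\end{theorem}

Up to logarithms, this sample size cannot be improved even with a fixed behavior policy and unlimited memory \cite{xie21,li24}.

\subsection{A matching lower bound}
For $H\ge4$, define the slack
\[
\Lambda=H^{1/\log\log H}\log(SA).
\]
It is $H^{o(1)}$ whenever $H\to\infty$ and $\log(SA)=H^{o(1)}$.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is a constant $c_p$ with the following property. Suppose that $A\ge2$, $H\ge4$, $\eps>0$ and
\begin{equation}\label{eq:range}
\Lambda^{c_p}\le\min\{H,\,H/\eps\},\qquad S\ge H^{\log H}(H/\eps)^4 .
\end{equation}
Then there are policies $\mu^{(0)},\dots,\mu^{(p)}$ and a family of MDPs with common rewards and a common initial state for which the following holds. Let $K$ be any positive multiple of $p+1$, and let the dataset consist of equal consecutive batches generated by $\mu^{(p)},\mu^{(p-1)},\dots,\mu^{(0)}$. Then Assumption~\ref{ass} holds with $C^\star=8(p+1)HSA$. Moreover, every $p$-pass learner that returns an $\eps$-optimal policy with probability at least $3/4$ on each MDP in the family uses
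\[
M\ \ge\ \Lambda^{-c_p}\,SAH^2\,(H/\eps)^{2/p}\quad\text{bits}.
\]
This is so even if the learner knows the family and the behavior policies.
\end{theorem}

\paragraph{Comparison with model-free guarantees.}
Take $\eps=H/\Lambda^{c_p}$ in a regime where $\Lambda=H^{o(1)}$. A $p$-pass learner with $SAH^{1.99}$ bits then has error $H^{1-o(1)}$ with probability more than $1/4$ on some MDP, whatever the sample size. This covers \textsf{LCB-Q} and \textsf{LCB-Q-Advantage} \cite{shi22}, with any step sizes and penalties, and with any replay buffer that fits in this memory. The same MDPs can be covered by a single behavior policy. On such data, the algorithms of \cite{shi22} reach every accuracy in one pass with $O(SAH)$ stored numbers.

\section{Analysis}\label{sec:analysis}

\subsection{Analysis of \alg{}}

For a distribution $P$ on states, let $\Psi_\lambda(f)=Pf-\lambda\Var_P(f)$. Its derivative with respect to $f(s')$ is $P(s')\,[1-2\lambda(f(s')-Pf)]$. Hence $\Psi_\lambda$ is monotone on $[0,u]^S$ when $\lambda u\le1/2$.

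\begin{lemma}\label{lem:conf}
Fix $f\in[0,u]^S$ and $\lambda>0$ with $\lambda u\le1$. For $n$ independent samples from $P$, with probability at least $1-4e^{-\iota}$,
\[
\Psi_{2\lambda}(f)-\frac{18\iota}{\lambda n}\le\LCB_\lambda(f;n)\le Pf .
\]
\end{lemma}

In the next lemma and in Steps 3 and 4, functions are indexed by $(h,s)$ and vanish at step $H+1$. The quantities $r,n,P,\Var,\Psi$ refer to the triple $(h,s,\pi_h^\star(s))$, and the last three act on the next step. Let $(Gc)_h(s)=\E^{\pi^\star}[\sum_{h'\ge h}c_{h'}(s_{h'})\mid s_h=s]$.

\begin{lemma}\label{lem:var}
If $0\le f\le u$, $c\ge0$ and $f\le c+Pf$, then $f\le Gc$ and $G\Var(f)\le2u\,Gc$.
\end{lemma}

\paragraph{Step 1: decoupling the steps.}
The main and auxiliary counts of a triple are each sums of independent Bernoulli variables with total mean $\nu=Kd_h^{\mathsf b}(s,a)/2$. By the Chernoff and Bernstein bounds, both lie in $[\nu/2-\iota,\,2\nu+2\iota]$ with probability at least $1-4e^{-\iota}$. In that case $n_h(s,a)$ is at most the main count, and
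\begin{equation}\label{eq:count}
Kd_h^{\mathsf b}(s,a)\le80\,\iota\max\{n_h(s,a),1\}.
\end{equation}
Generate the main episodes from independent lists of i.i.d.\ next states, one list per triple. On the preceding event, the algorithm agrees with the version that reads these lists directly. The numbers $n_h(s,a)$ are independent of the lists. Given these numbers, each $V_{h+1}^j$ in that version depends only on lists at steps after $h$. Lemma~\ref{lem:conf} therefore applies to both estimates in \eqref{eq:Q}. By a union bound, all these events hold with probability at least $1-\delta$, and we assume them from now on.

\paragraph{Step 2: pessimism.}
After every pass $j$, the action $a=\widehat\pi_h(s)$ satisfies
\[
V_h^j(s)\le r_h(s,a)+P_{h,s,a}V_{h+1}^j .
\]
This is clear for $j=0$. If $V_h^j(s)>V_h^{j-1}(s)$, it follows from \eqref{eq:Q} and Lemma~\ref{lem:conf}. Otherwise it is inherited from pass $j-1$, because $V^j\ge V^{j-1}$. Backward induction gives $V^p\le V^{\widehat\pi}$.

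\paragraph{Step 3: contraction in each pass.}
Define a benchmark $W$ by the backward recursion
\[
W=\Big(r+\Psi_{4\eta}(W)-\frac{36\iota}{\eta n}\Big)_+ ,
\]
with $W=0$ where $n=0$. Then $0\le W\le V^\star$. Put $f^j=(W-V^j)_+$. We claim that there are functions $c^j\ge0$ with
\begin{equation}\label{eq:inv}
f^j\le c^j+Pf^j,\qquad \|Gc^j\|_\infty\le u_j .
\end{equation}
For $j=0$, take $c^0=r$. Suppose that \eqref{eq:inv} holds for $j-1$, and write $u=u_{j-1}$ and $\lambda=\lambda_j$. By Lemma~\ref{lem:var}, $f^j\le f^{j-1}\le u$. We also have
\[
V^{j-1}\ge W-f^{j-1}\ge0,\qquad V^j-V^{j-1}\ge f^{j-1}-f^j\ge0 .
\]
Where $W>0$, Lemma~\ref{lem:conf}, monotonicity and $\eta\le\lambda$ give, at the optimal action,
\begin{align*}
Q^j&\ge r+\Psi_{2\eta}(W-f^{j-1})+\Psi_{2\lambda}(f^{j-1}-f^j)-\frac{36\iota}{\eta n}-\frac{18\iota}{\lambda L}\\
&\ge W-Pf^j-8\lambda\Var(f^{j-1})-4\lambda\Var(f^j)-\frac{18\iota}{\lambda L}.
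\end{align*}
The second line uses $\Var(f-f')\le2\Var(f)+2\Var(f')$. Both caps in \eqref{eq:V} are at least $W$, so $f^j\le(W-Q^j)_++\zeta$. Where $W=0$ we have $f^j=0$. Thus $f^j\le c^j+Pf^j$ for
\[
c^j=8\lambda\Var(f^{j-1})+4\lambda\Var(f^j)+\frac{18\iota}{\lambda L}+\zeta .
\]
Let $x=\|Gc^j\|_\infty$. Applying Lemma~\ref{lem:var} to $f^{j-1}$ and $f^j$ yields
\[
x\le16\lambda u^2+8\lambda ux+\frac{18H\iota}{\lambda L}+H\zeta\le\frac{u_j}8+\frac x{16}+\frac{u_j}4+\frac{u_j}4 .
\]
Hence $x\le u_j$, which proves \eqref{eq:inv}. In particular, $V^p\ge W-\eps/2$.

\paragraph{Step 4: the statistical error.}
The definition of $W$ gives
\[
V^\star-W\le P(V^\star-W)+4\eta\Var(W)+\frac{36\iota}{\eta\max\{n,1\}} ,
\]
where the case $n=0$ uses $H\le36\iota/\eta$. Lemma~\ref{lem:var} gives $G\Var(W)\le2H^2$. Combining Steps 2 and 3 with \eqref{eq:count} and Assumption~\ref{ass}, we obtain
\[
V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\frac\eps2+\frac\eps{32}+\frac{36\iota}{\eta}\cdot\frac{80\,\iota HSC^\star}{K}.
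\]
This is at most $\eps$ for $c=2\cdot10^6$. For each triple, the algorithm stores $L$ states and $O(1)$ integers of $O(\log(2SAT/\eps))$ bits, since all values are multiples of $\zeta$. This proves Theorem~\ref{thm:upper}.

\subsection{Analysis of the lower bound}

We define a communication game, embed it in an MDP, and show that it cannot be won with short messages. Condition \eqref{eq:range} implies $H\ge2^{c_p}$, so we may assume that $H$ is large in terms of $p$. No constant hidden in $O_p(\cdot)$ depends on $c_p$.

\paragraph{Step 1: hiding a route in a maze.}
Let $d=\lceil2\log(SA)\rceil$, let $B$ be the smallest even integer that is at least $\log H$, and let $w=8^B$. Let $J$ be the largest integer such that
\[
D:=B^J\le \frac{H}{20pd}.
\]
A maze of level $0$ is a single \emph{hub}. A maze of level $j+1$ consists of $w$ parallel \emph{lanes}, each of which is a series of $B$ mazes of level $j$. A maze with no stated level has level $J$. It contains $(wB)^J$ hubs, and each route through it meets $D$ of them.

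A maze with a label in $\{0,1\}$ is filled at random as follows. Independently in each lane, a uniformly random half of the $B$ submazes gets label $1$ and the rest get label $0$. If the label of the maze is $1$, one uniformly random lane is then overwritten with ones. The submazes are filled recursively and independently. The label of a hub $g$ is called its \emph{bit} $z_g$.

Let $N_b^{j}$ be the largest number of hubs with bit $1$ on a route through a maze of level $j$ and label $b$. Then $N_1^{j+1}=BN_1^j$ and $N_0^{j+1}=\frac B2(N_1^j+N_0^j)$. Hence, for every outcome of the filling,
\begin{equation}\label{eq:weights}
N_1^J=D,\qquad N_0^J=D(1-2^{-J}).
\end{equation}

Although the label has a large effect on the best route, it is hard to find by sampling. A \emph{querier} is a randomized procedure that reads coordinates of a vector in successive batches, choosing each batch from the earlier answers. Its \emph{load} is the expected fraction of coordinates that it reads. Put $\Gamma=B^p(12p^2)^J$.

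\begin{lemma}\label{lem:maze}
Let $z$ be the vector of hub bits of independently filled mazes with label vector $y$. There is a procedure that answers each batch of queries to $z$ after making one batch of queries to $y$, such that the answers have exactly the correct joint law. For every $y$ and every querier with at most $p$ batches and load at most $e$, the procedure has load at most $\Gamma\max\{e,1/H\}$.
\end{lemma}

\paragraph{Step 2: a game with $p+1$ players.}
The game has stages $p,p-1,\dots,0$. Stage $\ell$ has a set of \emph{outputs}, whose labels form a vector $y^\ell$. Each output is an assertion, and its label is $1$ exactly when the assertion is true. Stage $p$ has two outputs, which assert that a uniformly random secret bit equals $0$ and $1$, respectively.

For $\ell=p,\dots,1$, stage $\ell$ has one maze per output, with $n_\ell$ hubs in total. Given $y^\ell$, we proceed as follows.
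\begin{enumerate}
\item Fill the mazes with labels $y^\ell$, obtaining hub bits $z_g$.
\item Independently for each hub $g$, draw a uniform \emph{table} $X_g\in\{0,1\}^{U_\ell}$ and a uniform position $x_g\in[U_\ell]$. Set $c_g=X_g(x_g)\oplus z_g$, and call $(x_g,c_g)$ the \emph{address} of $g$.
\item For each binary digit of each address, give stage $\ell-1$ two outputs, asserting that the digit is $0$ and $1$, respectively. This defines $y^{\ell-1}$.
\end{enumerate}
Player $\ell\ge1$ receives the tables of stage $\ell$, and player $0$ receives $y^0$. In each of $p$ passes, a state of $M$ bits is handed through players $p,p-1,\dots,0$. The secret must be guessed from the final state.

It remains to choose the table sizes. Let $E$ be the power of two in $[2D,4D)$. Let $t\ge0$ be the largest integer such that
\begin{equation}\label{eq:t}
\big(2^{J+6}d^2\,2^{t/2}\big)^p<\frac{H}{32\eps},
\end{equation}
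and put $k=E2^t$. Let $A'\ge A/2$ be the largest power of two that is at most $A-1$. Let $R_\ell$ be $A'$ times the largest power of two that is at most $SD/(2n_\ell)$, and set $U_\ell=kR_\ell/2$.

Since $J\le\log H/\log\log H$, each of $d$, $B$, $2^J$, $\Gamma$ and $H/D$ is at most $\Lambda^{O_p(1)}$. So $J\ge0$ and $t$ exist by \eqref{eq:range}, and
\begin{equation}\label{eq:k}
\Lambda^{-O_p(1)}H(H/\eps)^{2/p}\le k\le H(H/\eps)^2\le S .
\end{equation}
An address has $\log(kR_\ell)\le d$ digits, so $n_{\ell-1}\le2d\,(wB)^Jn_\ell$. Also $(wB)^J\le H^{4B/\log B}$. For large $H$, it follows from \eqref{eq:range} that
\begin{equation}\label{eq:sizes}
n_\ell\le H^{(\log H)/4},\qquad n_\ell U_\ell\ge\frac{SADk}{16},\qquad U_\ell\ge2H^2n_\ell .
\end{equation}

\paragraph{Step 3: embedding the game in an MDP.}
In the embedding, one transition vector stores $k$ table entries. A trajectory that passes hub $g$ gets an opportunity, with probability of order $1/D$, to move to a valuable state of the next stage. This probability is slightly larger when $z_g=1$. The small differences add up over the $D$ hubs of a route.

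\begin{lemma}\label{lem:embed}
There are fixed policies $\mu^{(0)},\dots,\mu^{(p)}$ and a map from the players' inputs to MDPs of size $(S,A,H)$, with fixed rewards and a fixed initial state, such that:
\begin{enumerate}
\item[(a)] the law of an episode under $\mu^{(\ell)}$ depends only on the input of player $\ell$;
\item[(b)] equal batches from these policies satisfy Assumption~\ref{ass} with $C^\star=8(p+1)HSA$;
\item[(c)] with probability at least $0.99$ over the game, a fixed rule recovers the secret from every $\eps$-optimal policy.
\end{enumerate}
\end{lemma}

Consider a learner as in Theorem~\ref{thm:lower}. By (a), player $\ell$ can generate its batch from its input and a private random seed, and can run the learner on that same batch in every pass. By (c), the players win with probability at least $0.74$. Fix the seeds and the learner's random string so that this remains true. Each message is now a deterministic function of the pass number, the incoming state and the player's input.

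\paragraph{Step 4: simulating the players with few queries.}
Let $\Sigma_\ell(y)$ be the following system. It samples the inputs of players $\ell,\dots,0$ given $y^\ell=y$. On its $i$th \emph{call}, it receives a state, hands it through these players as in pass $i$, and replies with the result. A \emph{caller} is a deterministic rule that chooses each call from the earlier replies. Put
\[
\alpha=\sqrt{\frac{32pM}{SADk}}+\frac1{\sqrt H}.
\]

\begin{lemma}\label{lem:sim}
For each $0\le\ell\le p$ there is a simulator that answers $\ell$ calls and makes one batch of queries to $y$ per call, with the following properties for every $y$ and every caller. The law of its replies is within total variation distance $\ell/\sqrt H$ of the law of the first $\ell$ replies of $\Sigma_\ell(y)$. Its load is at most $e_\ell:=(3d\,\Gamma)^\ell\alpha$.
\end{lemma}

\paragraph{Step 5: putting everything together.}
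Apply Lemma~\ref{lem:sim} with $\ell=p$ to the caller that starts from the learner's initial state and feeds each reply back. Since $y^p$ has two coordinates, the simulator makes a query with probability at most $2e_p$. Until it does so, it is independent of the secret. Therefore
\[
0.74\le\frac12+2(3d\,\Gamma)^p\alpha+\frac p{\sqrt H},
\]
which forces $\alpha\ge\Lambda^{-O_p(1)}$. For large $c_p$, the term $H^{-1/2}\le\Lambda^{-c_p/2}$ is at most half of this lower bound. Hence $M\ge\Lambda^{-O_p(1)}SADk$. Now \eqref{eq:k} and $D\ge\Lambda^{-O_p(1)}H$ prove Theorem~\ref{thm:lower}.

\section{Discussions}
When the behavior policy changes, each pass with $m\gg H$ bits per entry of the Q-table reduces the error by a factor of about $\sqrt{H/m}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that this rate is achievable and, for any fixed number of passes, essentially the best possible.

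Several questions remain. The lower bound loses a factor $H^{o(1)}$ and needs $S$ to be quasi-polynomial in $H$. Some condition on $S$ is necessary, since one can always store the empirical model, but a polynomial condition may suffice. The hard instances are covered with $C^\star$ of order $pHSA$, and less memory may be enough for logs that are close to expert data. Finally, backward induction needs only $\widetilde O(SAH)$ bits if it is allowed about $H$ passes. We have not determined the least number of passes for which this much memory suffices.

\appendix

\section{Technical lemmas}

\subsection{Proof of Lemma~\ref{lem:conf}}
Let $\sigma^2=\Var_P(f)$, $\Delta=(\widehat P_n-P)f$ and $Y=(f-Pf)^2$. Since $\Var_P(Y)\le u^2\sigma^2$, Bernstein's inequality and the AM-GM inequality give, with probability at least $1-4e^{-\iota}$,
\[
|\Delta|\le\sqrt{\frac{2\sigma^2\iota}n}+\frac{u\iota}n\le\frac{\lambda\sigma^2}4+\frac{3\iota}{\lambda n},\qquad
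|\widehat P_nY-\sigma^2|\le\frac{\sigma^2}4+\frac{3u^2\iota}n .
\]
We have $\widehat\Var_n(f)=\widehat P_nY-\Delta^2$ and $\lambda\Delta^2\le|\Delta|$. Consequently,
\[
\big|\widehat P_nf-\lambda\widehat\Var_n(f)-(Pf-\lambda\sigma^2)\big|\le2|\Delta|+\lambda|\widehat P_nY-\sigma^2|\le\frac{3\lambda\sigma^2}4+\frac{9\iota}{\lambda n}.
\]
Both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:var}}
Iterating $f\le c+Pf$ gives $f\le Gc$. Next, $f^2-(Pf)^2=(f-Pf)(f+Pf)\le2uc$. Hence $\Var(f)\le Pf^2-f^2+2uc$. Applying $G$ and telescoping gives $G\Var(f)\le2u\,Gc-f^2$. \qed

\subsection{A pinning lemma}
The following is a version of the pinning argument of \cite{mont08,rt12}. Let $X_1,\dots,X_n$ be independent uniform tables in $\{0,1\}^U$. A \emph{probe} consists of a fresh uniform $x\in[U]^n$ and the bits $(X_g(x_g))_{g\in[n]}$. The \emph{bias} of a random bit $b$ is $|2\mathbb P(b=1)-1|$.

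\begin{lemma}\label{lem:pin}
Let $F$ satisfy $\mathsf I(X;F)\le I$, and let $\tau$ be independent and uniform on $\{0,\dots,N-1\}$. Let $F'$ consist of $F$, $\tau$, and $\tau$ probes. Consider one more probe, with positions $x$. Given $(F',x)$, the law of its $n$ bits is within expected total variation distance $\sqrt{n/N}$ of the product of its marginals. The biases $\beta_g$ of these marginals satisfy
\[
\frac1n\sum_g\E\beta_g\le\sqrt{\frac{2\,(I+n(N-1))}{nU}} .
\]
\end{lemma}

\begin{proof}
Let $F_i$ consist of $F$ and $i$ probes, and let $a_g(i)=\mathsf H(X_g(x_g)\mid F_i,x_g)\in[0,1]$. The positions $x_{g'}$ with $g'<g$ are independent of $x_g$. Together with their bits, they can therefore be regarded as part of an additional probe. Hence
\[
\mathsf H\big(X_g(x_g)\,\big|\,F_i,\,x,\,(X_{g'}(x_{g'}))_{g'<g}\big)\ge a_g(i+1).
\]
By the chain rule, given $\tau=i$, the expected Kullback--Leibler divergence from the product of the marginals is at most $\sum_g(a_g(i)-a_g(i+1))$. Its average over $i$ is at most $n/N$. Pinsker's and Jensen's inequalities give the first claim.

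A bit with bias $\beta$ has entropy at most $1-\beta^2/2$. By subadditivity of entropy,
\[
\frac U2\sum_g\E\beta_g^2\le nU-\mathsf H(X\mid F')\le I+n(N-1).
\]
The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of main lemmas for the lower bound (Theorem~\ref{thm:lower})}

\subsection{Proof of Lemma~\ref{lem:maze}}

We first treat one level of one maze. The querier reads entries of the $w\times B$ array of labels of its submazes. Let $b$ be the true label of the maze. Let $\phi_i$ be the expected fraction of the array that is read in the first $i$ batches under label $b$, with $\phi_0=0$. The \emph{view} after $i$ batches consists of the querier's randomness and the answers so far. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the view under the two labels, and let $\delta_i$ be their total variation distance after $i$ batches.

\paragraph{Step 1: the two views are close.}
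Fix $i$. Call a lane \emph{exposed} if it is touched in the first $i-1$ batches or receives more than $B/4$ queries in batch $i$. The fraction $\psi$ of exposed lanes is determined by the view after $i-1$ batches. It satisfies $\E_b\psi\le B\phi_{i-1}+4\phi_i$.

For an unexposed lane $l$, let $Z_l$ be the indicator that all its queried entries equal $1$, divided by the probability of this event under label $0$. That probability is a product of at most $B/4$ factors of the form $(B/2-j)/(B-j)\ge1/3$. Hence $Z_l\le2^B$. Under $\mathbb P_0$, given the view after $i-1$ batches, the $Z_l$ are independent and have mean one.

For a view in which lane $l$ is unexposed, $Z_l$ is the likelihood ratio of overwriting lane $l$ against overwriting no lane. Therefore $\mathbb P_1\ge Z\,\mathbb P_0$, where $Z=\frac1w\sum_{l\text{ unexposed}}Z_l$. It follows that
\[
\delta_i\le\E_0(1-Z)_+\le\E_0\psi+\sqrt{2^B/w}\le\delta_{i-1}+\E_b\psi+\frac1H .
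\]
Since $\phi_i$ is nondecreasing in $i$, this gives
\begin{equation}\label{eq:delta}
\delta_i\le i\,\big(4\phi_i+B\phi_{i-1}+1/H\big).
\end{equation}

\paragraph{Step 2: answering without the label.}
Given the past queries and answers and the new batch, let $\kappa_0$ and $\kappa_1$ be the laws of the new answers under the two labels. They do not depend on the querier. With probability $1-\frac12\|\kappa_0-\kappa_1\|_1$, the procedure draws the answers from the normalized common part $\min\{\kappa_0,\kappa_1\}$. Otherwise it reads $b$ and draws from the normalized remainder of $\kappa_b$. Once it has read $b$, it always draws from $\kappa_b$. The answers thus have exactly the correct law.

Consider a view after $i-1$ batches that has probabilities $a_0$ and $a_1$ under the two labels. The procedure reaches it without reading $b$ with probability at most $\min\{a_0,a_1\}$. Moreover,
\[
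\min\{a_0,a_1\}\,\|\kappa_0-\kappa_1\|_1\le\|a_0\kappa_0-a_1\kappa_1\|_1+|a_0-a_1| .
\]
Summing over views, the probability that $b$ is first read in batch $i$ is at most $\delta_i+\delta_{i-1}$. By \eqref{eq:delta}, the probability $\phi_i'$ that it is read within the first $i\le p$ batches satisfies
\begin{equation}\label{eq:level}
\phi_i'\le2p^2\big(4\phi_i+B\phi_{i-1}+1/H\big).
\end{equation}

\paragraph{Step 3: recursion over the levels.}
Run this procedure independently for all mazes of a given level. For any one of them, the original querier and all the other mazes together form a querier. So \eqref{eq:level} holds for each maze and each fixed vector of labels at that level. Being linear, it also holds after averaging over the mazes and the labels.

The result is a querier for the labels one level higher, with the same number of batches. Let $\Phi=\max_{i\le p}\phi_i/B^i$, and define $\Phi'$ likewise. By \eqref{eq:level}, $\Phi'\le12p^2\max\{\Phi,1/H\}$. At the level of the hubs we have $\Phi\le e$. After $J$ levels, the load is at most $B^p(12p^2)^J\max\{e,1/H\}$. \qed

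\subsection{Proof of Lemma~\ref{lem:embed}}

We describe the states step by step. There are two absorbing states, the \emph{goal} and the \emph{sink}. Every unspecified transition leads to the sink, and every unspecified reward is zero. Let $\upsilon(s)$ be the largest probability of reaching the goal from $s$.

Each output of the game is a state. We construct the stages so that every output of stage $\ell$ has $\upsilon=\hi_\ell$ if its label is $1$ and $\upsilon=\lo_\ell$ otherwise, where $\hi_\ell>\lo_\ell$ do not depend on the inputs. At an output of stage $0$, action $1$ leads to the goal if the label is $1$. Thus $\hi_0=1$ and $\lo_0=0$.

Now fix $\ell\ge1$, and write $\hi=\hi_{\ell-1}$, $\lo=\lo_{\ell-1}$ and $d'=\log R_\ell$. Write a table position as $x=(a,i,v)$, where $a\in\{0,1\}^{d'-1}$, $i\in[E]$, and $v$ is one of the $2^t$ vectors in $\mathbb F_2^{t+1}$ with first coordinate $1$. An address $(x,c)$ then consists of a \emph{row} $\sigma=(a,c)\in\{0,1\}^{d'}$ and one of the $k$ \emph{columns} $(i,v)$.

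\paragraph{Step 1: ports.}
Each hub has one \emph{port} state for each tuple
\[
(j,b,i,\omega)\in[d']\times\{0,1\}\times[E]\times\mathbb F_2^{t+1}.
\]
If the hub's address is $(\sigma^\star,i^\star,v^\star)$, call this port \emph{marked} when $\sigma_j^\star=b$, $i^\star=i$ and $v^\star\cdot\omega=0$.

From the port, the agent selects a column $(i',v')$ through a binary tree of deterministic choices. If $i'=i$ and $v'\cdot\omega=0$, it moves to a uniformly random one of $1+\log k$ outputs of stage $\ell-1$. These are the output asserting $\sigma_j^\star=b$ and the $\log k$ outputs asserting that the digits of $(i^\star,v^\star)$ are those of $(i',v')$. All these assertions can be made true exactly when the port is marked. So a marked port has $\upsilon=\hi$, and an unmarked port has
\[
\upsilon\le\md:=\hi-\frac{\hi-\lo}{1+\log k}.
\]

\paragraph{Step 2: hubs.}
A hub $g$ begins with a binary tree of choices with $R_\ell/A'$ leaves. The first $A'$ actions at these leaves correspond to the $R_\ell$ rows. The hub also has one \emph{gate} for each of its ports. At a gate, the agent may leave for the corresponding port or continue to the end of the hub.

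Let $\theta=1/(4d\,2^{t/2})$. Row $\sigma=(a,c)$ draws $j\in[d']$ and $i\in[E]$ uniformly, and then draws $\omega$ with probability
\begin{equation}\label{eq:row}
2^{-t-1}\Big(1-\theta\sum_v(-1)^{X_g(a,i,v)\oplus c}\,(-1)^{v\cdot\omega}\Big).
\end{equation}
It moves to the gate $(j,\sigma_j,i,\omega)$. The numbers \eqref{eq:row} sum to one because every $v$ is nonzero. By Hoeffding's inequality, each is negative with probability at most $e^{-8d^2}$. The whole construction has at most $2kSAH\le2^{2d}$ such numbers, so with probability at least $0.99$ none is negative. A row with a negative number is redirected to the sink. When computing $\upsilon$, we assume that there is no such row.

Put $q=1/(2E)$. By orthogonality of characters, row $\sigma^\star$ reaches the gate of a marked port with probability
\[
q_1=q(1+\theta)\ \text{ if }z_g=1,\qquad q_0=q(1-\theta)\ \text{ if }z_g=0 .
\]
Any other row differs from $\sigma^\star$ in some coordinate $j$. It therefore reaches such a gate with probability at most $(1-1/d')\,q_1\le q_0$, where we used $\theta\le1/(2d')$.

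Suppose that the end of the hub has value $\upsilon'\in[\md,\hi]$. Then a gate has value $\hi$ if its port is marked and $\upsilon'$ otherwise. So the value $\upsilon$ at the beginning of the hub satisfies
\begin{equation}\label{eq:hub}
\hi-\upsilon=(1-q_{z_g})(\hi-\upsilon'),
\end{equation}
and it again lies in $[\md,\hi]$.

\paragraph{Step 3: mazes.}
Connect the hubs as in the maze. A lane is selected by a binary tree of depth $\log w=3B$, and all lanes of a maze share the same end. The output state is the beginning of the whole maze. Its end leads to the goal with probability $\md$ and to the sink otherwise. By \eqref{eq:hub}, an output with label $b$ has
\[
\upsilon=\hi-(\hi-\md)\,(1-q_0)^{D-N_b^J}(1-q_1)^{N_b^J}.
\]
This defines $\hi_\ell$ and $\lo_\ell$. We have $1/(8D)<q\le1/(4D)$. Hence $(1-q_1)^D\ge1/2$, and also $(1-q_1)/(1-q_0)\le1-2q\theta$. By \eqref{eq:weights},
\begin{equation}\label{eq:gap}
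\hi_\ell-\lo_\ell\ge\frac{\hi-\lo}{2d}\Big(1-e^{-2q\theta D2^{-J}}\Big)\ge\frac{\theta\,2^{-J}}{16d}(\hi-\lo)=\frac{\hi-\lo}{2^{J+6}d^2\,2^{t/2}} .
\end{equation}

\paragraph{Step 4: time and space.}
The stages occupy consecutive time intervals, in the order $p,\dots,0$. Within a stage, all mazes run in parallel and are followed by the ports. An agent that leaves a gate waits on a deterministic chain until the step of its port. A stage takes at most $D(d+8)+d+2\le4dD$ steps, so all stages fit in $H/4$ steps.

The hubs of stage $\ell$ fall into $D$ time slots with $n_\ell/D$ hubs each. By the choice of $R_\ell$, their trees use at most $S/2$ states per step. All other states number $O(n_1dk^2)$ per step. This is at most $S/2$ by \eqref{eq:range}, \eqref{eq:k} and \eqref{eq:sizes}.

\paragraph{Step 5: rewards and behavior policies.}
Let $H_1=\lceil H/2\rceil$. At the initial state, action $1$ leads to a \emph{main} state and all other actions lead to an \emph{idle} state. Under every action, the main state pays $1$ at steps $2,\dots,H_1$ and then leads to a \emph{decision} state. There, actions $1$ and $2$ lead to the two outputs of stage $p$. The idle state persists, except that at each step $h\ge H_1$ it moves with probability $1/H$ to a uniformly random state. The goal pays $1$ in each of the last $\lfloor H/8\rfloor$ steps. Choosing the idle state thus loses at least $H/8$.

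Call the leaves of the hubs of stage $\ell\ge1$ \emph{private} to player $\ell$, and call the outputs of stage $0$ private to player $0$. Only transitions from private states depend on the inputs, and at these states action $A$ always leads to the sink. The policy $\mu^{(\ell)}$ chooses action $1$ or $2$ with equal probability at the initial state. It takes action $A$ at states private to other players, and it is uniform elsewhere. This proves (a).

For $h>H_1$, every $(s,a)$ has probability at least $\frac12(1-1/H)^H/(HSA)\ge1/(8HSA)$ under some $\mu^{(\ell)}$, by way of the idle state. For $h\le H_1$, the pair used by $\pi^\star$ has probability at least $1/(2A)$. This proves (b).

By \eqref{eq:gap} and \eqref{eq:t}, the action at the decision state that names the secret is better than every other action by at least
\[
\Delta=\lfloor H/8\rfloor(\hi_p-\lo_p)>2\eps .
\]
Since $\Delta\le H/8$, a policy that gives this action probability $\xi$ loses at least $(1-\xi)\Delta$, whatever it does at the initial state. So every $\eps$-optimal policy has $\xi>1/2$. This proves (c). \qed

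\subsection{Proof of Lemma~\ref{lem:sim}}

The case $\ell=0$ is trivial. Let $\ell\ge1$, assume the lemma for $\ell-1$, and write $n=n_\ell$ and $U=U_\ell$. Fix an arbitrary vector $z$ of hub bits for stage $\ell$. We first simulate $\Sigma_\ell$ conditioned on $z$, using queries to $z$. The simulator draws the tables $X$ of stage $\ell$ itself and acts as player $\ell$.

\paragraph{Step 1: replacing the lower players.}
Consider the conditional law of the $\ell$th reply of $\Sigma_{\ell-1}(y^{\ell-1})$, given $y^{\ell-1}$, its earlier calls and replies, and its $\ell$th call. This defines a kernel $\Pi$ that does not depend on the caller. Extend $\Pi$ arbitrarily to impossible histories.

Produce the first $\ell-1$ replies with the simulator for $\ell-1$, and the last reply with $\Pi$. Given $X$ and the positions $x$, the vector $y^{\ell-1}$ is fixed, and the outer caller together with player $\ell$ forms a caller. By induction, this replacement costs at most $(\ell-1)/\sqrt H$ in total variation.

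\paragraph{Step 2: the first $\ell-1$ calls.}
When the inner simulator first asks about the address of hub $g$, we \emph{open} that hub. That is, we draw $x_g$, read $X_g(x_g)$, query $z_g$ and compute $c_g$. This takes one batch of queries to $z$ per call. Since $y^{\ell-1}$ has at most $2dn$ coordinates, the expected fraction of opened hubs is at most $2d\,e_{\ell-1}$.

\paragraph{Step 3: the last call.}
To apply $\Pi$, we need the addresses of the unopened hubs as well. Let $F$ be the record just after player $\ell$ sends its $\ell$th message. It contains the calls, messages and replies so far, the inner simulator's queries, and the values $(x_g,X_g(x_g),z_g)$ of the opened hubs.

The tables affect $F$ only through $\ell$ messages and at most $n$ table entries. Hence $\mathsf I(X;F)\le pM+n$. For the same reason, given $F$, the tables are uniform among those consistent with these messages and entries. This conditional law can be computed from $F$ alone, without knowing the caller or the rest of $z$. The positions of the unopened hubs are still uniform and independent of $(X,F)$.

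Apply Lemma~\ref{lem:pin} with $N=nH$. The simulator makes the $\tau$ probes on its own tables, which needs no queries, and draws the remaining positions $x_g$. It then replaces the bits $X_g(x_g)$ of the unopened hubs by independent bits with the same conditional marginals given $(F',x)$. The last reply depends on the tables only through $F$ and these bits. So this replacement costs at most $\sqrt{n/N}=1/\sqrt H$ in total variation.

A bit with bias $\beta_g$ can be generated by taking its more likely value with probability $\beta_g$ and a uniform bit otherwise. In the first case, we query $z_g$ to compute $c_g$. In the second case, $c_g$ is uniform whatever $z_g$ is, so we draw it without a query. These queries form a single batch. By Lemma~\ref{lem:pin} and \eqref{eq:sizes}, their expected fraction is at most
\[
\sqrt{\frac{2(pM+nN)}{nU}}\le\sqrt{\frac{32pM}{SADk}+\frac1H}\le\alpha .
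\]

\paragraph{Step 4: passing from hub bits to labels.}
For every $z$, we now have a simulator with $\ell$ batches, error at most $\ell/\sqrt H$, and load at most $2d\,e_{\ell-1}+\alpha\le3d\,e_{\ell-1}$. The same bounds hold when $z$ is obtained by filling the mazes with labels $y$. Answer its queries by the procedure of Lemma~\ref{lem:maze}. This adds no error. Since $e_{\ell-1}\ge1/H$, the load on $y$ is at most $3d\,\Gamma e_{\ell-1}=e_\ell$. \qed

\end{document}
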